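# Convergence of the Coordinatewise MMSE Iteration: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this paper is to give a short proof of a theorem of Pang and Shen: in a Gaussian linear model, their cyclic coordinate minimization algorithm converges to a coordinatewise minimum mean square error (MMSE) estimate. We follow the inputs of the univariate MMSE estimators instead of their outputs. In these variables the algorithm decreases an explicit function that is analytic on the whole space. One derivative formula gives the descent estimates, and one tangent line inequality bounds the iterates. The classical Łojasiewicz gradient inequality is the only non-elementary result used. The proof needs none of the original assumptions on the prior, so the theorem holds for every prior distribution.

**Keywords:** minimum mean square error, coordinate minimization, posterior mean, Łojasiewicz inequality

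## 1 Introduction

This paper concerns an iterative method of Bayesian estimation for the model

$$\boldsymbol z=\boldsymbol A\boldsymbol x+\boldsymbol\varepsilon. \tag{1.1}$$

Here $\boldsymbol A\in\mathbb R^{n\times p}$ has non-zero columns $\boldsymbol a_1,\dots,\boldsymbol a_p$, the entries of $\boldsymbol x$ are independent with a common prior $P$, and the noise $\boldsymbol\varepsilon\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$ is independent of $\boldsymbol x$. The MMSE estimator of $\boldsymbol x$ is a ratio of $p$-dimensional integrals. To avoid them, Pang and Shen [12] visit the coordinates cyclically and replace each one by its posterior mean given the current values of the others. Their main theorem [12, Theorem 3.1] states that the whole sequence of iterates converges, and that the limit minimizes the mean square error in each coordinate separately. They assume that $P$ consists of finitely many atoms and a non-zero absolutely continuous part. They also assume that for large $|u|$ its density is $a(u)e^{-b|u|}$, with $b>0$ and $a$ decreasing to zero.

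The proof in [12] starts from Gribonval's theorem [6] that the univariate MMSE estimator is a proximity operator. The corresponding penalty is defined through the inverse of the estimator and may take the value $+\infty$. The proof shows that this inverse is analytic and that the univariate problems are locally strongly convex. Its longest step derives coerciveness from the tail assumption by a series of truncated Gaussian integral estimates. It ends by checking the hypotheses of the abstract convergence theorem of Attouch, Bolte and Svaiter [2].

Our proof keeps the general plan of combining descent with the Łojasiewicz inequality [10], but needs none of the steps just listed. We take as variables the arguments at which the univariate estimators are evaluated. Nothing then has to be inverted, and the objective is finite and analytic everywhere. Its descent properties follow from the single identity (4.2). The tail estimates are replaced by the fact that a convex function lies above its tangents, which also removes the assumptions on $P$.

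The ingredients have precedents. The iteration is mean-field coordinate ascent, which Kim et al. [9] relate to penalized regression. Up to scaling, our change of variables is the one used by Banerjee, Carbonetto and Stephens [3] to avoid numerical inversion in a quasi-Newton method. Identities like (4.2) are familiar from Hopfield networks [7]. The tangent line bound (2.4) is a form of a known comparison between the penalty of a denoiser and its potential; see Hurault, Leclaire and Papadakis [8], who build on [6], and the envelope formula of Pritchard and Parhi [13]. Our last step is a condensed version of the argument of Absil, Mahony and Andrews [1], and we give it in full. Baqué et al. [4] use the Łojasiewicz inequality in a similar way for a damped mean-field iteration with binary variables. The contribution here is to combine these ideas into a short proof that covers every prior.

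Section 2 proves the univariate facts that we need. Section 3 states the algorithm and the theorem, and gives an example with non-isolated fixed points. Section 4 contains the proof, and Section 5 concludes.

## 2 The univariate MMSE estimator

Let $P$ be a Borel probability measure on $\mathbb R$ and let $\lambda>0$. For $t\in\mathbb R$, define

$$f(t)=\log\int e^{tu-\lambda u^2/2}\,dP(u),\qquad dQ_t(u)=e^{tu-\lambda u^2/2-f(t)}\,dP(u). \tag{2.1}$$

For complex $t$ with $|t|\le R$, the first integrand is bounded in modulus by $e^{R^2/(2\lambda)}$. The integral is therefore an entire function of $t$, and it can be differentiated under the integral sign. It is positive on $\mathbb R$, so $f$ is real analytic. Differentiating gives the standard facts (see e.g. [5]) that $f'(t)$ is the mean of the probability measure $Q_t$ and $f''(t)$ is its variance. Thus $f$ is convex. Since $Q_t$ and $P$ have the same null sets, $f''>0$ everywhere unless $P$ is a point mass.

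Suppose that $x\sim P$ is observed as $v=x+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\tau^2)$, and take $\lambda=\tau^{-2}$. By Bayes' formula the posterior law of $x$ is $Q_{\lambda v}$. The mean of this law minimizes the expected square error, so the univariate MMSE estimator is

$$\mathcal S_\tau^{\mathrm{MMSE}}(v)=f'(\lambda v). \tag{2.2}$$

We also use the two functions

$$\psi(t)=tf'(t)-f(t)-\frac\lambda2f'(t)^2,\qquad h(x)=-\log\int e^{-\lambda(u-x)^2/2}\,dP(u). \tag{2.3}$$

**Proposition 2.1.** *The function $h$ is non-negative, and $h(x)\to+\infty$ as $|x|\to\infty$. Moreover,*

$$\psi(t)\ge h\big(f'(t)\big)\quad\text{for all }t\in\mathbb R. \tag{2.4}$$

*Proof.* The integral defining $h$ is at most $1$, and it tends to $0$ as $|x|\to\infty$ by dominated convergence. Put $x=f'(t)$. Convexity gives $f(\lambda x)\ge f(t)+x(\lambda x-t)$, and hence

$$\psi(t)\ge\frac\lambda2x^2-f(\lambda x)=h(x).\qquad\square$$

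## 3 Approximation of the MMSE estimator

### 3.1 The algorithm and the main theorem

For $i=1,\dots,p$, set

$$\lambda_i=\frac{\|\boldsymbol a_i\|_2^2}{\sigma^2},\qquad T_i(\boldsymbol x)=\frac1{\sigma^2}\,\boldsymbol a_i^{\mathrm T}\Big(\boldsymbol z-\sum_{j\ne i}\boldsymbol a_jx_j\Big).$$

Write $f_i,\psi_i,h_i$ for the functions of Section 2 with $\lambda=\lambda_i$. Note that $T_i(\boldsymbol x)$ does not depend on $x_i$.

Algorithm 1 of [12] visits the coordinates in a fixed cyclic order, which we relabel as $1,\dots,p$. It replaces $x_i$ by $\mathcal S^{\mathrm{MMSE}}_{\sigma/\|\boldsymbol a_i\|_2}(T_i(\boldsymbol x)/\lambda_i)$. By (2.2), it reads as follows.

**Algorithm 1** (Cyclic coordinate minimization). Choose $\boldsymbol x^0\in\mathbb R^p$. For $k=0,1,2,\dots$, let $i=1+(k\bmod p)$ and set

$$x_i^{k+1}=f_i'\big(T_i(\boldsymbol x^k)\big),\qquad x_j^{k+1}=x_j^k\quad(j\ne i). \tag{3.1}$$

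As in [12, (3.7)], a point $\hat{\boldsymbol x}$ is a *coordinatewise minimum mean square error (CMMSE) estimate* if each $\hat x_i$ is the MMSE estimate of $x_i$ from $\boldsymbol z$ when the other coordinates in (1.1) are fixed at the values $\hat x_j$. In that model, the likelihood of $x_i=u$ is proportional to $\exp(T_i(\hat{\boldsymbol x})u-\lambda_iu^2/2)$. The posterior law is therefore the measure $Q_t$ of (2.1) with $\lambda=\lambda_i$ and $t=T_i(\hat{\boldsymbol x})$. So $\hat{\boldsymbol x}$ is a CMMSE estimate exactly when

$$\hat x_i=f_i'\big(T_i(\hat{\boldsymbol x})\big),\qquad i=1,\dots,p. \tag{3.2}$$

The following theorem contains [12, Theorem 3.1].

**Theorem 3.1.** *Let the prior $P$ be any Borel probability measure on $\mathbb R$. For every observation $\boldsymbol z\in\mathbb R^n$ and every starting point $\boldsymbol x^0\in\mathbb R^p$, the sequence $\{\boldsymbol x^k\}$ of Algorithm 1 converges to a CMMSE estimate.*

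### 3.2 An example

If the solutions of (3.2) were always isolated, a compactness argument could replace the Łojasiewicz inequality. The next example shows that they need not be, even under the assumptions of [12]. It was suggested by the period-three orbits of McMillan's map [11], and it is not used in the proof.

**Example 1.** Let $\boldsymbol A=(1,1,1)$, $z=0$ and $\sigma=1$, and let $P$ have density $u^2e^{-u^2/2}/\sqrt{2\pi}$. All three $f_i$ equal one function $f$, and $e^{f(t)}$ is proportional to $(t^2+2)e^{t^2/4}$. Thus $f'(t)=t/2+2t/(t^2+2)$, and the equation $t-f'(t)=\rho$ is equivalent to

$$t^3-2\rho t^2-2t-4\rho=0.$$

At $\rho=0$ the roots are $0$ and $\pm\sqrt2$. For small $|\rho|$ there are therefore three real roots $t_1,t_2,t_3$, which depend continuously on $\rho$ and have sum $2\rho$. Put $x_i=f'(t_i)=t_i-\rho$. Then $x_1+x_2+x_3=-\rho$, so $T_i(\boldsymbol x)=x_i+\rho=t_i$ and (3.2) holds. Varying $\rho$ gives a curve of distinct CMMSE estimates.

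## 4 Proof of Theorem 3.1

If $P$ is a point mass, each $f_i'$ is constant and the algorithm reaches a solution of (3.2) in one cycle. We may therefore assume that $f_i''>0$ for all $i$.

### 4.1 The objective function and its gradient

For $\boldsymbol y\in\mathbb R^p$, let $\boldsymbol s(\boldsymbol y)=(f_1'(y_1),\dots,f_p'(y_p))$ and

$$E(\boldsymbol y)=\frac1{2\sigma^2}\|\boldsymbol A\boldsymbol s(\boldsymbol y)-\boldsymbol z\|_2^2+\sum_{i=1}^p\psi_i(y_i). \tag{4.1}$$

This function is real analytic on $\mathbb R^p$. With $\boldsymbol x=\boldsymbol s(\boldsymbol y)$, the derivative of the first term with respect to $y_i$ is $f_i''(y_i)(\lambda_ix_i-T_i(\boldsymbol x))$. By (2.3), $\psi_i'(y_i)=f_i''(y_i)(y_i-\lambda_ix_i)$. Adding the two gives

$$\partial_iE(\boldsymbol y)=f_i''(y_i)\,\big(y_i-T_i(\boldsymbol s(\boldsymbol y))\big). \tag{4.2}$$

We will apply the following classical inequality to $E$.

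**Theorem 4.1** (Łojasiewicz [10]; see also [1]). *Let $F:\mathbb R^p\to\mathbb R$ be real analytic and let $\hat{\boldsymbol y}\in\mathbb R^p$. There exist $r,C>0$ and $\alpha\in(0,1)$ such that*

$$|F(\boldsymbol y)-F(\hat{\boldsymbol y})|^{1-\alpha}\le C\|\nabla F(\boldsymbol y)\|_2\quad\text{whenever }\|\boldsymbol y-\hat{\boldsymbol y}\|_2<r.$$

### 4.2 Proof of the main theorem

*Proof.* For $k\ge p$, every coordinate of $\boldsymbol x^k$ has been updated at least once. Let $y_i^k$ be the argument of $f_i'$ in the latest update of coordinate $i$, so that $\boldsymbol x^k=\boldsymbol s(\boldsymbol y^k)$. If step $k$ updates coordinate $i$, it changes only the $i$-th entry of $\boldsymbol y^k$, which becomes $y_i^{k+1}=T_i(\boldsymbol s(\boldsymbol y^k))$. Since $T_i(\boldsymbol s(\boldsymbol y))$ does not depend on $y_i$, (4.2) gives

$$\partial_iE(\boldsymbol y^{k+1})=0,\qquad E(\boldsymbol y^k)-E(\boldsymbol y^{k+1})=\int_{y_i^{k+1}}^{y_i^k}f_i''(t)\,(t-y_i^{k+1})\,dt\ \ge0. \tag{4.3}$$

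We first show that the iterates are bounded. By (2.4) and (4.3),

$$\sum_{i=1}^ph_i(x_i^k)\le E(\boldsymbol y^k)\le E(\boldsymbol y^p)\qquad(k\ge p),$$

so $\{\boldsymbol x^k\}$ is bounded by Proposition 2.1. Each $y_i^k$ is a value of the affine function $T_i$ on this sequence. Hence all $\boldsymbol y^k$ lie in a cube $[-R,R]^p$. Choose $m>0$ with $f_i''\ge m$ on $[-R,R]$ for all $i$, and let $M>0$ be a Lipschitz constant of $\nabla E$ on the cube.

Next we estimate the effect of one cycle. For $l\ge1$, put $\boldsymbol w^l=\boldsymbol y^{lp}$ and $d_l=\|\boldsymbol w^{l+1}-\boldsymbol w^l\|_2$. The integral in (4.3) is at least $\frac m2|y_i^{k+1}-y_i^k|^2$, and each coordinate is updated once per cycle. Also, $\partial_iE$ vanishes at $\boldsymbol y^{lp+i}$, which lies within distance $d_l$ of $\boldsymbol w^l$. These two observations give

$$E(\boldsymbol w^l)-E(\boldsymbol w^{l+1})\ge\frac m2d_l^2,\qquad\|\nabla E(\boldsymbol w^l)\|_2\le\sqrt p\,M\,d_l. \tag{4.4}$$

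It remains to prove convergence. Let $\hat{\boldsymbol y}$ be a cluster point of $\{\boldsymbol w^l\}$. By monotonicity and continuity, $e_l:=E(\boldsymbol w^l)-E(\hat{\boldsymbol y})$ decreases to $0$. Take $r,C,\alpha$ from Theorem 4.1 for $E$ at $\hat{\boldsymbol y}$, and set $K=2C\sqrt pM/(\alpha m)$. We claim that

$$d_l\le K\,(e_l^\alpha-e_{l+1}^\alpha)\quad\text{whenever }\|\boldsymbol w^l-\hat{\boldsymbol y}\|_2<r. \tag{4.5}$$

This is clear if $d_l=0$. Otherwise, (4.4) and Theorem 4.1 give $0<e_l^{1-\alpha}\le C\sqrt pM\,d_l$, and the concavity of $t\mapsto t^\alpha$ yields

$$e_l^\alpha-e_{l+1}^\alpha\ \ge\ \frac{\alpha\,(e_l-e_{l+1})}{e_l^{1-\alpha}}\ \ge\ \frac{\alpha\,m\,d_l^2/2}{C\sqrt pM\,d_l}\ =\ \frac{d_l}K.$$

Now let $V_l=\|\boldsymbol w^l-\hat{\boldsymbol y}\|_2+Ke_l^\alpha$. By (4.5) and the triangle inequality, $V_l<r$ implies $V_{l+1}\le V_l$. A subsequence of $\{V_l\}$ tends to $0$, so the whole sequence tends to $0$.

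Thus $\boldsymbol w^l\to\hat{\boldsymbol y}$. Since $\|\boldsymbol y^{lp+i}-\boldsymbol w^l\|_2\le d_l\to0$ for $1\le i\le p$, we get $\boldsymbol y^k\to\hat{\boldsymbol y}$, and so $\boldsymbol x^k\to\hat{\boldsymbol x}:=\boldsymbol s(\hat{\boldsymbol y})$. Passing to the limit in (3.1) along the steps that update coordinate $i$ gives (3.2). Hence $\hat{\boldsymbol x}$ is a CMMSE estimate. $\square$

**Remark.** For the priors considered in [12], the limit is also a stationary point of the variational objective $H$ of that paper. Indeed, the formula [12, (2.5)] for the derivative of the penalty gives $\partial_iH(\boldsymbol s(\boldsymbol y))=\sigma^2\big(y_i-T_i(\boldsymbol s(\boldsymbol y))\big)$. This vanishes at $\hat{\boldsymbol y}$ by (3.2), because $f_i'$ is injective.

## 5 Conclusion

Written in terms of the inputs of the univariate MMSE estimators, the algorithm of Pang and Shen is exact coordinate minimization of one explicit analytic function. Its convergence follows from the derivative formula (4.2), the tangent line bound (2.4) and the classical Łojasiewicz inequality. No condition on the prior is needed. In particular, the theorem extends to discrete priors and to heavy-tailed ones such as the Bernoulli–Cauchy prior.
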